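# On Pure Guessing Without Randomness: Explicit Universal Sets and Perfect Hash Families, Optimal up to a Polynomial in $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is about derandomization. A program that guesses labels from a seed will fit any $k$ test labels once a lucky seed is post-selected (Weng, 2022). A list of guesses that contains a lucky one for every labeled set of $k$ out of $n$ inputs is a *universal set*. Its analogue for guessing $k$ distinct labels is a *perfect hash family*. The best explicit constructions we know of, from 1995, exceed the optimal sizes by a factor $k^{O(\log k)}$. We reduce this factor to $k^{O(1)}$. For every fixed number $q$ of labels we construct universal sets of size $q^k k^{O(1)}\log n$, and we construct perfect hash families of size $e^k k^{O(1)}\log n$. The algorithms are deterministic, use polynomial space, and run within a factor $k^{O(1)}$ of the time needed to write a list of that size.

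## 1 INTRODUCTION

Our question is how many seeds a deterministic guesser must try before one of them is certain to be lucky. The aim is to list nearly as few as are necessary, in nearly the time it takes to write them down.

The starting point is the Pure-Guess Nearest Neighbor method (Weng, 2022). It guesses $k$ test labels out of $q$ possibilities and changes its seed until all are right. Its analysis treats the guesses as independent, so that each seed is lucky with probability $q^{-k}$. To drop that assumption, one needs a fixed list of guesses that works for every test set.

Such lists are the standard tool for removing randomness from color-coding (Alon et al., 1995) and related algorithms. Random choice gives universal sets of size $O(kq^k\log n)$ and perfect hash families of size $O(\sqrt k\,e^k\log n)$, but checking them directly takes far longer than writing them. Early explicit constructions had size $2^{O(k)}\log n$ with a larger base (Naor and Naor, 1993; Alon et al., 1995). Naor, Schulman and Srinivasan (1995) obtained the correct bases, with sizes

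$$2^k k^{O(\log k)}\log n\quad (q=2)\qquad\text{and}\qquad e^k k^{O(\log k)}\log n .$$

These are the textbook bounds (Cygan et al., 2015, Section 5.6), and to our knowledge it has remained open whether their quasi-polynomial factor can be made polynomial. The generators of Hoza and Lv (2025) are faster and have a stronger covering property, but use $2^{(1+\alpha)k}(\log n)^{O(1)}$ seeds for any fixed $\alpha>0$. Theorem 3 below makes the factor polynomial for both objects.

The 1995 construction cuts the test set into about $\log k$ blocks, each small enough for exhaustive search. It then loses a power of $k$ per block in two ways:

**Loss 1:** *separate lists.* Each block uses its own worst-case list, which is polynomially longer than the expected wait for a lucky guess.

**Loss 2:** *exact cuts.* Each block must hold a known number of test inputs, and all ways of arranging this must be tried.

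We remove Loss 1 by post-selecting one stream of guesses for all blocks and paying only for each block's actual wait. For perfect hashing, Loss 2 then cancels against the square root in Stirling's formula. For universal sets there is no such cancellation, and we instead avoid specifying the exact block sizes.

In everyday terms, the blocks are departments with uncertain expenses and a known total budget. Each receives a little less than it will need and draws the rest from a common account. Only the total shortfall has to be known. Algebraically, the shortfall of a block of size $b$ is a subspace of a space of dimension $O(\sqrt b)$. It has an $O(b)$-bit description, so all shortfalls together have $O(k)$ bits and can be searched exhaustively.

Several ingredients are borrowed. Searching for a lucky seed in each bucket is common in minimal perfect hashing, and the Stirling cancellation is implicit in the analysis of splitting trees (Esposito et al., 2020). Paying a constant factor for each of logarithmically many blocks appears in Linial et al. (1997). Fitting labels by linear systems appears in Dietzfelbinger and Pagh (2008) and Porat (2009). The layout of private and common coordinates resembles partial-MDS codes (Blaum et al., 2013).

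Section 2 fixes the resources allowed. Section 3 defines three kinds of guesses and recalls their lower bounds. Section 4 gives the constructions, and Section 5 concludes.

## 2 THREE RESOURCE CONDITIONS

With unlimited time, an optimal list can be found by brute force. The problem therefore lies in bounding size and computation together.

Throughout, $2\le k\le n$, $[n]=\{1,\dots,n\}$, and logarithms are binary. An integer $q\ge2$, a prime $p$ and a real $\varepsilon>0$ are fixed. Hidden constants may depend on these three and on nothing else.

A deterministic construction has a *preparation stage*, which sees only $k$ and computes a table, and a *listing stage*, which writes out a family of maps on $[n]$. It meets the *Three Resource Conditions with base $\beta$* if:

1. the family has at most $\beta^k k^{O(1)}\log n$ members;
2. preparation takes time $O(2^{\varepsilon k})$, and listing takes time $\beta^k k^{O(1)}n\log n$;
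3. the table has $k^{O(1)}$ bits, and both stages use working space polynomial in $n$.

## 3 THREE MAPPINGS

A *test set* is a subset $T\subseteq[n]$ of size $k$. A family of mappings

$$f:[n]\to L,\qquad |L|=q,\tag{1}$$

is *universal* if every labeling of every test set is the restriction of some member. A family of mappings

$$f:[n]\to[k]\tag{2}$$

is *perfect* if for every test set some member is injective on it. A family of mappings

$$f:[n]\to\mathbb F_p^{\,k}\tag{3}$$

is *spanning* if for every test set some member maps it onto a basis. Spanning families are essentially the covering perfect hash families of Sherwood et al. (2006).

The bases we aim for are $q$, $e$ and $1$, respectively. The first two cannot be lowered (Kleitman and Spencer, 1973; Fredman and Komlós, 1984). We include a short form of the known argument.

**Lemma 1 (Necessary size).** *Let $n\ge k^2$. A universal family has at least $q^{k-2}\log_q(n-k+2)$ members. A perfect family has at least $(k^{k-2}/k!)\log_k(n-k+2)$ members.*

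*Proof.* Fix a set $S$ of $k-2$ inputs. In a universal family, the members that give $S$ a prescribed labeling must separate every pair of the other $n-k+2$ inputs. There are thus at least $\log_q(n-k+2)$ of them. Sum over the $q^{k-2}$ labelings.

In a perfect family, the members injective on $S$ must likewise number at least $\log_k(n-k+2)$. By Maclaurin's inequality applied to its fiber sizes, one map is injective on at most $\binom k2(n/k)^{k-2}$ sets $S$. Since $n\ge k^2$, there are at least $n^{k-2}/(2(k-2)!)$ such sets in all. Double counting gives the bound. ∎

## 4 POST-SELECTED SEEDS

**Definition 1 (Core construction).** A *core construction with base $\beta$*, for one of the three kinds of family, works on the domain $[k^3]$ for all sufficiently large $k$. It prepares a table of $k^{O(1)}$ bits in time $2^{O(k)}$, and lists the family from that table in time $\beta^k k^{O(1)}$. Both stages are deterministic and use space $k^{O(1)}$.

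We first show that core constructions suffice. We then prove two lemmas that both of our constructions use.

### 4.1 Small Domains

We use the following published result (Alon et al., 1995; Naor et al., 1995; see Cygan et al., 2015, Section 5.6).

**Domain reduction.** *In time $k^{O(1)}n\log n$ one can construct $k^{O(1)}\log n$ maps $\rho:[n]\to[k^2]$ such that, for every test set, one of them is injective on it.*

**Lemma 2 (Reduction).** *A core construction with base $\beta$ yields a construction of the same kind of family that meets the Three Resource Conditions with base $\beta$.*

*Proof.* Suppose the core preparation takes time at most $2^{Ck}$, and let $c=\lceil C/\varepsilon\rceil$. Write $k=m_1+\dots+m_c$ with each $m_j$ equal to $\lfloor k/c\rfloor$ or $\lceil k/c\rceil$. For large $k$ we have $m_j^3\ge k^2$. Preparing the core tables for $m_1,\dots,m_c$ takes time $O(2^{\varepsilon k})$.

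A member of the new family is specified by a map $\rho$, a partition of $[k^2]$ into $c$ consecutive intervals, and a member $f_j$ of each core family. If $\rho(x)$ lies in interval $j$, the value at $x$ is $f_j(\rho(x))$. For mapping (2) we add $m_1+\dots+m_{j-1}$ to this value. For mapping (3) we place it in the $j$th summand of $\bigoplus_j\mathbb F_p^{m_j}$.

Given $T$, choose $\rho$ injective on $T$, and choose intervals containing exactly $m_1,\dots,m_c$ points of $\rho(T)$. Each core family handles its own interval, so the combined map handles $T$.

There are at most $k^{2c}$ partitions and $\prod_j\beta^{m_j}k^{O(1)}=\beta^k k^{O(1)}$ tuples $(f_j)$. Nested loops over the core listings give the required time and space. For the finitely many small $k$, compose the maps $\rho$ with all maps on $[k^2]$. ∎

### 4.2 Typical Loads

From now on $k$ is large. Let $t$ be the power of two in $[\log k,\,2\log k)$, and put

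$$N=k^3,\qquad \mu=k/t,\qquad w=\lceil\sqrt\mu\,\rceil,\qquad D=\lfloor2\mu\rfloor .$$

Here $t$ is the number of blocks, $\mu$ their mean size, and $w$ the scale of their fluctuations. For large $k$,

$$D\le k,\qquad w^2\le2\mu,\qquad (2t+1)w\le\mu/2,\qquad 6^t<2^w. \tag{4}$$

We will use repeatedly that

$$2^{O(t)}=k^{O(1)},\qquad N^D\le2^{6k},\qquad tw^2\le2k. \tag{5}$$

A *block* is a set $B\subseteq[N]$ with $\mu/2\le|B|\le D$. By (5), a block has an $O(k)$-bit description.

**Definition 2 (Profiles and typical loads).** A *profile* is a vector $r\in\mathbb Z^t$ with $\sum_i|r_i-\lfloor\mu/w\rfloor|\le2t$. An integer vector $(k_1,\dots,k_t)$ with sum $k$ is *typical* if $(\lfloor k_i/w\rfloor)_i$ is a profile.

Counting signs and absolute values, there are at most $2^t\binom{3t}{t}\le16^t$ profiles. Hence there are at most $(16w)^t$ typical vectors. Every entry of a typical vector is within $(2t+1)w$ of $\mu$, and so is $wr_i$ for every profile $r$. By (4), all these integers lie in $[\mu/2,D]$.

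Let $Q$ be the power of two in $[N,2N)$, and embed $[N]$ in $\mathbb F_Q$. Let $\mathcal H$ consist of the $Q^2$ maps $h:[N]\to[t]$ given by the first $\log t$ bits of $\xi x+\eta$, where $\xi,\eta\in\mathbb F_Q$.

**Lemma 3 (Typical split).** *For every test set $T\subseteq[N]$ there is an $h\in\mathcal H$ for which the loads $k_i=|T\cap h^{-1}(i)|$ form a typical vector. In particular, each $T\cap h^{-1}(i)$ is a block.*

*Proof.* The values of a uniform $h\in\mathcal H$ are uniform and pairwise independent. Therefore $\mathbb E\sum_i(k_i-\mu)^2\le k$. Fix $h$ for which the sum is at most $k$. By Cauchy–Schwarz,

$$\sum_i|k_i-\mu|\le\sqrt{tk}=t\sqrt\mu\le tw .$$

Divide by $w$. Taking floors increases each of the $t$ absolute differences by at most one. ∎

### 4.3 Shared Seeds

The next lemma removes Loss 1. It is an instance of the method of pessimistic estimators (Raghavan, 1988).

**Lemma 4 (Shared seed).** *Let $\Omega$ be a finite set of seeds and $\mathcal P$ a nonempty finite set of tasks. Let $X(\omega,P)$ be a positive integer cost whose average over $\omega\in\Omega$ is at most $A$ for every task $P$. There is a list of $R=1+\lceil\log|\mathcal P|\rceil$ seeds with the following property. For any tasks $P_1,\dots,P_s$, some seed $\omega$ on the list satisfies*

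$$\prod_{i=1}^sX(\omega,P_i)\le(2A)^s .$$

*Suppose also that seeds, tasks and costs have $O(k)$ bits, and that $\Omega$ and $\mathcal P$ can be enumerated, and $X$ evaluated, in time $2^{O(k)}$ and space $k^{O(1)}$. Then $R=O(k)$, and the list can be found within the same bounds.*

*Proof.* Put $\Phi_j=\sum_P\prod_{l\le j}X(\omega_l,P)$, so that $\Phi_0=|\mathcal P|$. Given $\omega_1,\dots,\omega_j$, choose $\omega_{j+1}$ to minimize $\Phi_{j+1}$. The minimum is at most the average, so $\Phi_{j+1}\le A\Phi_j$. Consequently every task satisfies

$$\prod_{j=1}^RX(\omega_j,P)\le|\mathcal P|A^R\le(2A)^R .$$

Multiply these inequalities for $P_1,\dots,P_s$. The geometric mean over $j$ of $\prod_iX(\omega_j,P_i)$ is then at most $(2A)^s$, and so is its smallest term.

Each step loops over all seeds and tasks, and each $\Phi_j$ has $O(k^2)$ bits. This gives the time and space bounds. ∎

The search examines tasks one at a time, yet its guarantee covers every tuple of tasks. The factor $R$ is thus paid once for all blocks.

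### 4.4 Pure-Guess Hashing

Let $\mathbb G$ be the field of order $Q^D=2^{O(k)}$, with elements $\gamma_1,\gamma_2,\dots$ in binary order. Read each $g\in\mathbb G$ as the coefficient list of a polynomial of degree less than $D$ over $\mathbb F_Q$. Read the values $g(x)$ as integers in $\{0,\dots,Q-1\}$. Here and below, the polynomials defining our finite fields are found by exhaustive search during preparation and stored in the table.

**Definition 3 (Lucky guesses and streams).** A guess $g\in\mathbb G$ is *lucky* for a block $B$ of size $b$ if $x\mapsto g(x)\bmod b$ is injective on $B$. A seed is a pair $\omega=(u,v)\in\mathbb G^2$ with $v\ne0$. Its *stream* is the sequence $g_j=u+\gamma_jv$, for $1\le j\le|\mathbb G|$. The *wait* $W(\omega,B)$ is the least $j$ for which $g_j$ is lucky.

This is two-point sampling (Chor and Goldreich, 1989). Define

$$J_b=\left\lceil\frac{2b^b}{b!}\right\rceil,\qquad X(\omega,B)=\left\lceil\sqrt{W(\omega,B)/J_{|B|}}\,\right\rceil .$$

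A block size $b$ satisfies $\sqrt b\ge\sqrt{\mu/2}\ge w/2$. Since $b!\ge\sqrt{2\pi b}\,(b/e)^b$,

$$J_b\le\frac{3b^b}{b!}\le\frac{2e^b}{\sqrt b}\le\frac{4e^b}{w}. \tag{6}$$

**Lemma 5 (Waiting time).** *For every block $B$, the wait is defined for all seeds, and the average of $X(\omega,B)$ is at most $3$.*

*Proof.* Let $b=|B|$, and let $\theta$ be the fraction of guesses that are lucky. As $b\le D$, the values of a uniform $g$ on $B$ are independent and uniform. Each residue modulo $b$ has probability at least $1/b-1/Q$. Hence

$$\theta\ge\frac{b!}{b^b}\left(1-\frac{b^2}{Q}\right)\ge\frac{b!}{2b^b}\ge\frac1{J_b}.$$

Every stream runs through all of $\mathbb G$, so it contains a lucky guess.

For a uniform seed, two different positions of the stream hold a uniform pair of distinct elements. Their indicators of being lucky have nonpositive covariance. The number of lucky guesses in the first $j$ positions therefore has mean $j\theta$ and variance at most $j\theta$. Chebyshev's inequality gives $\Pr[W>j]\le J_b/j$, which also holds trivially for $j>|\mathbb G|$.

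Thus $\Pr[X>s]=\Pr[W>s^2J_b]\le s^{-2}$ for integers $s\ge1$, and $\mathbb EX\le1+\sum_{s\ge1}s^{-2}<3$. ∎

**The preparation stage.** Apply Lemma 4 with the blocks as tasks and with the cost $X$. A cost is evaluated by scanning one stream, in time $2^{O(k)}$ and polynomial space. Store the resulting $R=O(k)$ seeds.

**The listing stage.** Run through all choices of:

- a map $h\in\mathcal H$, a typical vector $(k_1,\dots,k_t)$, and a stored seed with stream $(g_j)$;
- positive integers $s_1,\dots,s_t$ with $\prod_is_i\le6^t$;
- positions $1\le j_i\le\min\{|\mathbb G|,\,s_i^2J_{k_i}\}$, for $i\in[t]$.

For each choice, output

$$f(x)=k_1+\dots+k_{i-1}+1+\big(g_{j_i}(x)\bmod k_i\big),\qquad i=h(x).$$

**Theorem 1 (Pure-Guess Hashing).** *These two stages form a core construction of perfect families with base $e$.*

*Proof.* Every listed map takes values in $[k]$. Given $T$, choose $h$ by Lemma 3, with blocks $B_i=T\cap h^{-1}(i)$ and loads $k_i$. By Lemmas 4 and 5, some stored seed $\omega$ has $\prod_iX(\omega,B_i)\le6^t$.

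The choices $s_i=X(\omega,B_i)$ and $j_i=W(\omega,B_i)$ are therefore listed. The resulting map is injective on each $B_i$ and sends different blocks to disjoint intervals. It is injective on $T$.

It remains to count. The number of tuples $(s_i)$ is at most

$$\sum_{s_1,\dots,s_t\ge1}\ \prod_i(6/s_i)^2\le72^t .$$

For each of them, (6) bounds the number of tuples $(j_i)$ by

$$36^t\prod_iJ_{k_i}\le(144/w)^t\,e^k .$$

The total is at most

$$Q^2\cdot(16w)^t\cdot R\cdot72^t\cdot(144/w)^t\,e^k=e^kk^{O(1)},$$

because the powers of $w$ cancel and $2^{O(t)}=k^{O(1)}$. The typical vectors are found by running through the profiles and the $w^t$ remainders. Each map is computed from its parameters in polynomial time. The listing thus takes time $e^kk^{O(1)}$ and polynomial space. ∎

### 4.5 Pooled Linear Guessing

For prescribed labels, a block of size $b$ needs about $q^b$ guesses. There is no factor $1/w$ as in (6), so we cannot afford to enumerate exact loads. The next construction enumerates only profiles.

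We use a standard property of Toeplitz matrices, whose entries have the form $M_{il}=c_{i-l}$.

**Lemma 6 (Toeplitz guesses).** *Let $M$ be a uniform $r\times m$ Toeplitz matrix over $\mathbb F_p$, and let $V\subseteq\mathbb F_p^m$ be a subspace of dimension $b$. Then $M$ fails to be injective on $V$ with probability at most $p^{b-r}$. It fails to map $V$ onto $\mathbb F_p^r$ with probability at most $p^{r-b}$.*

*Proof.* Let $u\ne0$ have its first nonzero coordinate at position $l$. The entry $(Mu)_i$ involves $c_{i-l}$ with a nonzero coefficient, and otherwise only variables of smaller index. So $Mu$ is uniform. A union bound over nonzero $u\in V$ proves the first claim.

The transpose of $M$ is also a uniform Toeplitz matrix. Hence $\lambda^{\top}M$ is uniform for each $\lambda\ne0$, and it vanishes on $V$ with probability $p^{-b}$. A union bound over $\lambda$ proves the second claim. ∎

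Choose $\nu$ with $N\le p^\nu<pN$, and embed $[N]$ in $\mathbb F_{p^\nu}$. Let

$$\phi(x)=(1,x,\dots,x^{D-1})\in\mathbb F_{p^\nu}^{D}\cong\mathbb F_p^{\nu D}.$$

Here $\nu D=O(k)$. By the Vandermonde determinant, the vectors $\phi(x)$ for $x$ in a block $B$ are linearly independent. Let $V_B$ be their span over $\mathbb F_p$.

**Definition 4 (Good matrix).** For a block $B$ of size $b$, put $a=w(\lfloor b/w\rfloor-1)$. Then $a>0$ and

$$w\le b-a<2w. \tag{7}$$

A matrix with $D+2w$ rows and $\nu D$ columns is *good for $B$* if its first $a$ rows map $V_B$ onto $\mathbb F_p^a$, and its first $a+3w$ rows are injective on $V_B$.

The first $a$ coordinates will be private to the block, and the first condition says that none of them is wasted. The next $3w$ coordinates record what the private ones cannot distinguish.

**The preparation stage** has two steps.

*First step: block matrices.* By Lemma 6 and (7), a uniform Toeplitz matrix fails to be good for a given block with probability at most $2\cdot2^{-w}$. Give it cost $1$ if it is good and $2^w$ otherwise. The average cost is at most $3$.

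Apply Lemma 4 with the blocks as tasks, and store the resulting list $\mathcal M$ of $O(k)$ matrices. Since $6^t<2^w$, we obtain:

> **(P1)** For any $t$ blocks, some matrix in $\mathcal M$ is good for all of them.

*Second step: pool matrices.* Do the following for each integer $d$ with $tw\le d\le2tw$. A task is a tuple $(U_1,\dots,U_t)$ of subspaces of $\mathbb F_p^{3w}$ whose dimensions sum to $d$. Describe each subspace as the column space of a $3w\times3w$ matrix. By (5), the whole task takes only $9tw^2\le18k$ field elements.

A seed is a Toeplitz matrix with $d+3$ rows and $3tw$ columns. Its cost is $1$ if it is injective on $U_1\times\dots\times U_t$, and $8$ otherwise. By Lemma 6, the average cost is at most $2$.

Lemma 4 with $s=1$ gives $O(k)$ seeds such that every task has a seed of cost at most $4$, and hence of cost $1$. A matrix that is injective on a $d$-dimensional space has $d$ rows that are already injective on it. Let $\mathcal C_d$ consist of all matrices obtained by deleting three rows from a seed on the list. Store these $k^{O(1)}$ matrices. They satisfy:

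> **(P2)** For any subspaces $U_1,\dots,U_t\subseteq\mathbb F_p^{3w}$ of total dimension $d$, some $d\times3tw$ matrix in $\mathcal C_d$ is injective on $U_1\times\dots\times U_t$.

**The listing stage.** Run through all $h\in\mathcal H$ and all profiles $r$. Put

$$a_i=w(r_i-1),\qquad d=k-\sum_ia_i,$$

and skip the profile unless $tw\le d\le2tw$. By Section 4.2, $a_i>0$ and $a_i+3w\le D+2w$.

Next run through all $M\in\mathcal M$ and $\Gamma\in\mathcal C_d$. Write $\Gamma=(\Gamma_1\,|\cdots|\,\Gamma_t)$, where each $\Gamma_i$ has $3w$ columns. For an input $x$ with $h(x)=i$, let $\mathrm{head}(x)$ be the first $a_i$ coordinates of $M\phi(x)$, and let $\mathrm{tail}(x)$ be the next $3w$. Output

$$f(x)=\big(0,\dots,0,\mathrm{head}(x),0,\dots,0;\ \Gamma_i\,\mathrm{tail}(x)\big)\in\mathbb F_p^{a_1}\times\dots\times\mathbb F_p^{a_t}\times\mathbb F_p^{d}=\mathbb F_p^{\,k},$$

with $\mathrm{head}(x)$ in the $i$th factor.

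**Theorem 2 (Pooled Linear Guessing).** *These two stages form a core construction of spanning families with base $1$.*

*Proof.* Preparation makes $O(k)$ calls to Lemma 4. In each call the seeds and tasks have $O(k)$ bits, and costs are found by Gaussian elimination. It therefore takes time $2^{O(k)}$ and polynomial space. The listing has at most $Q^2\cdot16^t\cdot k^{O(1)}=k^{O(1)}$ members, each computed in polynomial time.

Given $T$, choose $h$ by Lemma 3, with blocks $B_i$ and loads $k_i$. Take the profile $r_i=\lfloor k_i/w\rfloor$. By (7), $d=\sum_i(k_i-a_i)$ lies between $tw$ and $2tw$, so this profile is not skipped. By (P1), choose $M$ good for every $B_i$. Define

$$U_i=\Big\{\sum_{x\in B_i}c_x\,\mathrm{tail}(x)\ :\ c\in\mathbb F_p^{B_i},\ \sum_{x\in B_i}c_x\,\mathrm{head}(x)=0\Big\}.$$

The heads of $B_i$ span $\mathbb F_p^{a_i}$, so the admissible vectors $c$ form a space of dimension $k_i-a_i$. The pairs $(\mathrm{head}(x),\mathrm{tail}(x))$ for $x\in B_i$ are linearly independent, so different admissible vectors give different elements of $U_i$. Thus $\dim U_i=k_i-a_i$, and these dimensions sum to $d$. By (P2), choose $\Gamma$ injective on $U_1\times\dots\times U_t$.

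Suppose that $\sum_{x\in T}c_xf(x)=0$. The $i$th factor gives $\sum_{x\in B_i}c_x\,\mathrm{head}(x)=0$. Hence

$$u_i=\sum_{x\in B_i}c_x\,\mathrm{tail}(x)\in U_i .$$

The last factor gives $\sum_i\Gamma_iu_i=0$, so every $u_i$ is zero. Within each block, both the head sum and the tail sum now vanish, which forces every $c_x$ to be zero. The $k$ vectors $f(x)$, $x\in T$, are therefore a basis. ∎

The individual shortfalls $k_i-a_i$ appear in this proof but never in the listing stage. That stage uses only their sum $d$, which the profile determines. This removes Loss 2.

### 4.6 Absence of the Quasi-Polynomial Factor

**Theorem 3 (Polynomial overhead).** *Fix $q\ge2$, a prime $p$ and $\varepsilon>0$. For all $2\le k\le n$, deterministic algorithms using polynomial space construct:*

1. *a universal family of maps $[n]\to L$, $|L|=q$, of size $q^kk^{O(1)}\log n$, in time $q^kk^{O(1)}n\log n$;*
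2. *a perfect family of maps $[n]\to[k]$, of size $e^kk^{O(1)}\log n$, in time $e^kk^{O(1)}n\log n$;*
3. *a spanning family of maps $[n]\to\mathbb F_p^{\,k}$, of size $k^{O(1)}\log n$, in time $O(2^{\varepsilon k})+k^{O(1)}n\log n$.*

*For $n\ge k^2$, the sizes in parts 1 and 2 are optimal up to a factor $k^{O(1)}$.*

*Proof.* We may assume $\varepsilon\le1$, so that in parts 1 and 2 the preparation time is absorbed by the listing time. Parts 2 and 3 follow from Theorems 1 and 2 by Lemma 2.

For part 1, first let $q$ be prime. For each member $f$ of the spanning family of Theorem 2 over $\mathbb F_q$, and each $z\in\mathbb F_q^k$, list the map $x\mapsto\langle z,f(x)\rangle$. If $f(T)$ is a basis, these maps realize every labeling of $T$. This is a core construction of universal families with base $q$.

In general, write $q=p_1\cdots p_s$ as a product of primes, with repetitions, and identify $L$ with $\mathbb F_{p_1}\times\dots\times\mathbb F_{p_s}$. Choose one member of each of the $s$ core families and use these members as coordinates. As $s$ is fixed, this is a core construction with base $q$. Apply Lemma 2.

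The optimality statement follows from Lemma 1 and Stirling's formula. ∎

A pure guesser with a seed of $k\log q+\log\log n+O(\log k)$ bits can therefore be guaranteed to fit every labeled test set, with no assumption on its pseudo-random numbers.

The theorem also applies to any algorithm that colors $n$ objects uniformly at random and succeeds whenever $k$ unknown objects receive prescribed colors out of $q$, or distinct colors out of $k$. The deterministic version needs only $k^{O(1)}\log n$ times the usual $q^k$ or $k^k/k!$ random trials.

## 5 CONCLUSIONS

Universal sets and perfect hash families can be constructed deterministically at their optimal size, up to a polynomial in $k$. The saving comes from post-selecting one seed for all blocks and, for universal sets, from pooling the fluctuations of the block sizes.

Three limits remain. The exponent in $k^{O(1)}$ is large, and we have not tried to reach the exact probabilistic bounds. Preparation takes time $2^{\varepsilon k}$, so the result is not a polynomial-time generator.

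Finally, pooling relies on linear algebra and does not cover biased labels. For binary labelings with a fraction $\alpha$ of ones, Manoj and Srebro (2023) show that $kH(\alpha)+O(\log k+\log\log n)$ seed bits suffice, where $H$ is binary entropy. They find their generator by exhaustive search. Theorem 3 reaches that length at $\alpha=1/2$, and we leave other biases open.
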